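# Gaussian Sobolev Norms and the Capacity of Shallow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted function norms are attractive regularizers for neural networks: they do not depend on the parameterization, and they can be estimated by sampling. However, they place no bound on the weights, and it is unclear how much capacity they remove. In this work, we answer this question for scalar networks, a standard Gaussian sampling distribution, and inputs in a ball of fixed radius in $\mathbb R^d$. Under the weighted $L_2$ norm, or under the Sobolev norm with two hidden layers and $d\ge3$, a network with $m$ units can still fit on the order of $md$ labels with arbitrarily small norm. For the Sobolev norm and one hidden layer, we show that the count $md$ drops to $m\sqrt d$. For every Lipschitz activation and unrestricted weights, the unit ball has Rademacher complexity $O(\sqrt{m/n}\,\min\{n,d\}^{1/4})$ on $n$ points, with a constant that depends only on the radius. An explicit ReLU construction attains this order for large widths that are polynomial in $\min\{n,d\}$. For large widths polynomial in $d$, learning the unit ball to constant accuracy takes $\Theta(m\min\{m,\sqrt d\})$ samples. We also prove the Sobolev inequality $f(0)^2\le(1+(\frac\pi2-1)m)\|f\|^2$ for one hidden layer. Its constant is optimal over activations when $d\ge m$.

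## 1 Introduction

A regularizer is useful to the extent that it restricts the functions that can fit a sample. For neural networks, this restriction is usually expressed through the weights, and norms of the weights give generalization bounds that are well understood for one hidden layer [Bartlett and Mendelson, 2002; Neyshabur et al., 2015; Vardi et al., 2022].

Rannen Triki et al. [2017] proposed to penalize the function itself. After showing that function norms of deep ReLU networks are NP-hard to compute, they turn to $L_2$ and Sobolev norms weighted by a sampling distribution $Q$, for instance a Gaussian. For the weighted $L_2$ norm they state a generalization bound of order $n^{-1/2}$ in which the size of the network does not appear. A bound of that form cannot hold at all widths (Section 2). This leaves the question of the best bound that these norms do support.

Existing tools give little information here. A tent of width $\tau$ and height $\sqrt\tau$ has bounded Sobolev norm and slope of order $\tau^{-1/2}$, so bounds based on weights or Lipschitz constants do not apply. One can ignore the penalty and count parameters. For $m$ piecewise linear units in one hidden layer, this gives a capacity of $O(md\log(md))$ [Bartlett et al., 2019], and for activations such as the sine it gives nothing. Without a restriction on the architecture, a squared gradient penalty is defeated by narrow spikes [Nadler et al., 2009]. The inverse inequalities of Liu et al. [2026] compare different norms of shallow networks, but their constants depend on the separation of the hidden parameters.

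The closest results concern the law of robustness conjectured by Bubeck et al. [2021], which bounds from below the Lipschitz constant of a network that fits noise. Up to logarithms, it was proved for polynomially bounded weights by Bubeck and Sellke [2021], and for one hidden layer with arbitrary weights and piecewise linear activations by Shmalo [2026]. Dohmatob [2021] studies Sobolev versions in the random feature and neural tangent regimes. Bubeck and Sellke point out that the mean squared gradient *under the data distribution* can be exponentially small for an interpolant, and they ask which other notions of smoothness trade off against size.

In this work, we determine the tradeoff for the Sobolev norm when $Q$ is the standard Gaussian and the data lie in a ball of fixed radius. We first prove a dimension-free Sobolev inequality for one hidden layer, with its optimal constant (Section 3). We then obtain a generalization bound in which $m\sqrt{\min\{n,d\}}$ replaces the number of parameters. It holds for all weights, all Lipschitz activations and all data distributions on the ball (Section 4). Finally, we construct ReLU networks showing that the underlying complexity bound is tight at polynomial widths. The resulting sample size for constant accuracy cannot be improved by any learning rule (Section 5).

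Several ingredients are classical. Our comparison of trace and rank is the one behind the bound of Welch [1974], and Bubeck et al. [2021] use rank arguments for polynomial activations. We also use the complex Gaussian space of Bargmann [1961], the relation between Wick and anti-Wick symbols [Berezin, 1971], and a change of measure of PAC-Bayesian type [see Kakade et al., 2008].

## 2 Function norm based capacity control

Let $(x_i,y_i)_{i\le n}$ be i.i.d. examples with inputs in $B_r=\{x\in\mathbb R^d:|x|\le r\}$. For a loss $\ell$ and a function $f:\mathbb R^d\to\mathbb R$, write

$$\mathcal R(f)=\mathbb E\,\ell(f(x),y),\qquad \hat{\mathcal R}(f)=\frac1n\sum_{i=1}^n\ell(f(x_i),y_i).$$

Throughout, $Q=N(0,I_d)$ and $\sigma(t)=\max(t,0)$.

**Definition 1 (Weighted norms).**

$$\|f\|_{2,Q}^2=\int f^2\,dQ,\qquad \|f\|_H^2=\int\big(f^2+|\nabla f|^2\big)\,dQ .$$

These are the two penalties of Rannen Triki et al. [2017]. We begin with two cases in which they allow memorization at the level of the parameter count. The argument combines the slabs of Baum [1988] with the usual spikes.

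**Lemma 1.** *Let $x_1,\dots,x_n\in\mathbb R^d$ be in general position, with labels in $\{\pm1\}$. The labels can be interpolated by a ReLU network*

1. *with one hidden layer of at most $3(n/d+2)$ units and arbitrarily small $\int(f^2+f^4)\,dQ$;*
2. *if $d\ge3$, with two hidden layers, at most $7(n/(d-2)+2)$ units and arbitrarily small $\|f\|_H$.*

*Proof.* Take $c=1$ in the first case and $c=3$ in the second. Split each label class into groups of at most $d-c+1$ points, using at most $n/(d-c+1)+2$ groups in total. Each group lies in an affine subspace of codimension $c$ that contains no other sample point. Let $x_0$ be a point of this subspace and $u_1,\dots,u_c$ orthonormal normals. For small $\tau$, the function

$$\sigma\Big(1-\tau^{-1}\sum_{l\le c}|u_l\cdot(x-x_0)|\Big)$$

equals one on the group and zero on the other points. Its support has measure $O(\tau^c)$, and its squared gradient is at most $c/\tau^2$. It takes three units in one layer if $c=1$, and seven units in two layers if $c=3$. Add these functions with the signs of the groups and let $\tau\to0$. ∎

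Suppose that the inputs are uniform on $B_1$, the labels are independent random signs, and $\ell(t,y)=|t-y|$. Every function then has risk at least one. By Lemma 1, a network with $O(n/d+1)$ units has zero empirical risk under any positive constraints on the mean and variance of $f^2$. The $\chi^2$-divergence of the input distribution from $Q$ is finite, so Proposition 2 of Rannen Triki et al. [2017] cannot hold uniformly in the width and the sample size. Its proof applies Hoeffding's inequality to a function that depends on the sample.

The remaining case is the Sobolev norm with one hidden layer.

**Definition 2 (Shallow networks).** Let $\mathcal S_m$ be the set of functions

$$f(x)=\sum_{i=1}^m g_i(w_i\cdot x),\qquad |w_i|=1,$$

where each $g_i:\mathbb R\to\mathbb R$ is locally absolutely continuous and has finite one-dimensional norm $\|g_i\|_H$. Let $\mathcal N_m\subset\mathcal S_m$ be the ReLU networks with one hidden layer of at most $m$ units. The subsets on which $\|f\|_H^2\le A$ are denoted $\mathcal S_m(A)$ and $\mathcal N_m(A)$.

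The profiles $g_i$ absorb the scales, biases and output weights. Thus $\mathcal S_m$ contains every network with one hidden layer of $m$ units and Lipschitz or polynomial activations, even if the activations are learned. Only the norm of the sum is constrained. Individual units may be very large and nearly cancel.

## 3 A Sobolev inequality for one hidden layer

For $d\ge2$, the norm $\|f\|_H$ does not bound the values of a general function. It does bound those of a shallow network. Let $\Gamma(m,d)$ be the least constant such that $f(0)^2\le\Gamma(m,d)\|f\|_H^2$ on $\mathcal S_m$.

**Proposition 1.** *For all $m,d\ge1$,*

$$\Gamma(m,d)\le1+\Big(\frac\pi2-1\Big)m,\tag{1}$$

*with equality if $d\ge m$. Moreover, $S/2\le\Gamma(m,d)\le S$, where*

$$S=\sum_{j\ge0}\binom{2j}{j}\frac{\min\{m,N_j\}}{4^j(2j+1)},\qquad N_j=\prod_{l=0}^{j-1}\frac{d+2l}{1+2l}.\tag{2}$$

*For fixed $d$ and $m\to\infty$, this is of order $\log m$ if $d=2$, and $m^{(d-2)/(d-1)}$ if $d\ge3$.*

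The proof treats each Hermite degree separately. Let $h_k$ be the orthonormal Hermite polynomials for $N(0,1)$, and write $g_i=\sum_kc_{ik}h_k$. This series converges in the one-dimensional Sobolev norm, and hence locally uniformly. Therefore $f=\sum_kf_k$ pointwise, with

$$f_k(x)=\sum_{i=1}^mc_{ik}h_k(w_i\cdot x).$$

The identities $h_k'=\sqrt k\,h_{k-1}$ and $\int h_k(w\cdot x)h_l(w'\cdot x)\,dQ=\mathbf 1_{k=l}(w\cdot w')^k$ give

$$\|f\|_H^2=\sum_{k\ge0}(1+k)\|f_k\|_{2,Q}^2,\qquad \|f_k\|_{2,Q}^2=\sum_{i,i'}c_{ik}c_{i'k}(w_i\cdot w_{i'})^k.\tag{3}$$

**Lemma 2.** *Write $k=2j+p$ with $p\in\{0,1\}$. The singular values of the matrix*

$$M_k=\sum_{i=1}^mc_{ik}\,w_i^{\otimes j}\big(w_i^{\otimes(j+p)}\big)^{\top}$$

*sum to at most $\sqrt m\,\|f_k\|_{2,Q}$.*

*Proof.* The rank is at most $m$, and the Frobenius norm is $\|f_k\|_{2,Q}$ by (3). Apply the Cauchy–Schwarz inequality. ∎

This estimate is unaffected by cancellation between units.

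*Proof of (1).* For odd $k$, we have $f_k(0)=0$. For even $k$, we have $f_k(0)=h_k(0)\operatorname{tr}M_k$. Apply Lemma 2 to each even $k\ge2$, and note that $f_0$ is constant. The Cauchy–Schwarz inequality gives

$$f(0)^2\le\Big(1+m\sum_{j\ge1}\frac{h_{2j}(0)^2}{2j+1}\Big)\|f\|_H^2 .$$

Since $h_{2j}(0)^2=4^{-j}\binom{2j}j$, the series equals $\arcsin(1)-1=\frac\pi2-1$.

For equality, let $g=\sum_{j\ge1}h_{2j}(0)h_{2j}/(2j+1)$. It has mean zero, and $g(0)=\|g\|_H^2=\frac\pi2-1$. If $d\ge m$, choose orthonormal $w_1,\dots,w_m$ and put $f(x)=1+\sum_ig(w_i\cdot x)$. Then $f\in\mathcal S_m$ and $f(0)=\|f\|_H^2=1+(\frac\pi2-1)m$. ∎

The statements about (2) are proved in the Supplementary Material, Section A.

## 4 Generalization bound

For independent uniform signs $\varepsilon_i$, define the worst-case Rademacher complexity

$$\mathfrak R_{n,r}(\mathcal F)=\sup_{x_1,\dots,x_n\in B_r}\ \mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\varepsilon_if(x_i).$$

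**Proposition 2.** *For every $r>0$ there is a constant $C_r$ such that, for all $m,n,d\ge1$ and $A>0$,*

$$\mathfrak R_{n,r}(\mathcal S_m(A))\le C_r\sqrt{\frac{A\,m\sqrt{\min\{n,d\}}}{n}} .\tag{4}$$

To prove this, we extend the trace formula for $f_k(0)$ to every point of the ball. Let $\nu$ be the law of $z\in\mathbb C^d$ with independent standard complex Gaussian coordinates, so that $\mathbb E|z_l|^2=1$. Put $e_{j,w}(z)=(w\cdot z)^j/\sqrt{j!}$, where the dot product is bilinear.

**Lemma 3.** *For every $r>0$ there is a constant $L_r$ with the following property. For all $d$ and $x\in B_r$, there are continuous functions $\varphi_{x,0},\varphi_{x,1}:\mathbb C^d\to\mathbb C$, bounded in modulus by $L_r$, such that*

$$h_k(w\cdot x)=\beta_k\int\varphi_{x,p}\;\overline{e_{j,w}}\;e_{j+p,w}\,d\nu$$

*for every real unit vector $w$ and every $k=2j+p$ with $p\in\{0,1\}$. Here $\beta_k=(-1)^j\sqrt{2^{-k}\binom kj}$.*

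*Proof.* See Section B. ∎

Lemmas 2 and 3 express $f_k$ as a mixture of bounded features, with total mass at most $\sqrt m\,(k+1)^{-1/4}\|f_k\|_{2,Q}$. The mixing measure depends on $f$, but a change of measure removes this dependence at a cost of $O(\sqrt{k+1})$. Summing over the degrees gives (4). The complete argument is in Section C.

**Corollary 1.** *Suppose that the inputs lie in $B_r$, that $\ell$ is $\Lambda$-Lipschitz in its first argument, and that $|\ell(0,y)|\le\ell_0$. With probability at least $1-\delta$, every $f\in\mathcal S_m(A)$ satisfies*

$$\mathcal R(f)\le\hat{\mathcal R}(f)+2C_r\Lambda\sqrt{\frac{Am\sqrt{\min\{n,d\}}}n}+\big(\ell_0+C_r\Lambda\sqrt{Am}\big)\sqrt{\frac{2\ln(1/\delta)}n}.$$

*Proof.* The case $n=1$ of (4) gives $|f|\le C_r\sqrt{Am}$ on $B_r$. The losses are therefore bounded in modulus by $U=\ell_0+C_r\Lambda\sqrt{Am}$. Symmetrization and contraction give

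$$\mathbb E\sup_{f\in\mathcal S_m(A)}\big(\mathcal R(f)-\hat{\mathcal R}(f)\big)\le2\Lambda\,\mathfrak R_{n,r}(\mathcal S_m(A))\tag{5}$$

[Mohri et al., 2018, proof of Theorem 3.3 and Lemma 5.7]. Changing one example changes the supremum by at most $2U/n$, and McDiarmid's inequality finishes the proof. ∎

No divergence between the data distribution and $Q$ appears. In particular, the data may be discrete or lie on a manifold.

### 4.1 Fitting noise and the role of the radius

Proposition 2 yields a law of robustness. Give any $n$ points of $B_r$ independent random signs $y_i$. A function with mean squared training error at most $1/4$ satisfies $\frac1n\sum_iy_if(x_i)\ge1/2$. By Markov's inequality, with probability at least $1-\delta$, every such $f\in\mathcal S_m$ has

$$\|f\|_H^2\ge\frac{\delta^2}{4C_r^2}\cdot\frac n{m\sqrt{\min\{n,d\}}}.$$

The restriction on the radius is necessary. For $r\ge1$ and a unit vector $u$, the function $\sigma(u\cdot x-r+1)$ equals one at $ru$, while its squared Sobolev norm is at most $e^{-(r-1)^2/2}$. Hence $C_r\ge e^{(r-1)^2/4}$. In high dimension, our bounds therefore concern a sampling distribution much wider than the data: typical samples from $Q$ have length about $\sqrt d$.

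## 5 Lower bounds and sample complexity

For a class $\mathcal F$, let $n^*(\mathcal F)$ be the least $n$ for which some learning rule satisfies

$$\mathbb E\,\mathcal R(\hat f)\le\inf_{f\in\mathcal F}\mathcal R(f)+\tfrac18$$

under the absolute loss, for every distribution on $B_1\times[-1,1]$. The output $\hat f$ need not belong to $\mathcal F$.

**Proposition 3.** *For every integer $b\ge1$ there are $c_b>0$ and $m_b$ such that the following hold for $m\ge m_b$.*

1. *If $m\le\min\{n,d\}^b$, then for all $A>0$,*

$$\mathfrak R_{n,1}(\mathcal N_m(A))\ge c_b\sqrt{\frac{Am\sqrt{\min\{n,d\}}}n}.$$

2. *If $m\le d^b$ and $1\le A\le\sqrt d$, then both $\mathcal F=\mathcal N_m(A)$ and $\mathcal F=\mathcal S_m(A)$ satisfy, with an absolute constant $C$,*

$$c_b\,Am\min\{Am,\sqrt d\}\le n^*(\mathcal F)\le C\,Am\min\{Am,\sqrt d\}.$$

Both lower bounds come from one construction. A ridge function stores $K$ coefficients in its direction, at a cost of order $\sqrt K$ in squared norm. Averaging $M$ ridge functions that agree on the data, but are almost orthogonal under $Q$, divides this cost by $M$.

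**Lemma 4.** *For every integer $b\ge1$ there is $\kappa_b\ge1$ with the following property. Let $K$ and $G$ be powers of two and $M$ a positive integer, with $GM\le K^b$ and $(2b+1)K\le d$. There is a set $X\subset B_1$ of $KG$ points and, for each $y\in\{\pm1\}^X$, a ReLU network $f_y$ with one hidden layer of at most $\kappa_bGM$ units, such that*

$$\|f_y\|_H^2\le\kappa_b\frac{\sqrt K}M,\qquad \mathbb E_y\,\frac1{|X|}\sum_{x\in X}\big(f_y(x)-y_x\big)^2\le\frac1{16}.$$

*The expectation is over uniform $y$. If $G=1$, each $f_y$ interpolates $y$ exactly.*

*Proof.* See Section D. ∎

*Proof of Proposition 3.* We use Lemma 4 with $b+1$ in place of $b$. Set

$$\kappa=\kappa_{b+1},\qquad c=\min\Big\{\frac1{2b+3},\frac1{4\kappa^4}\Big\}.$$

Let $D=\min\{n,d\}$ in part 1 and $D=\min\{d,A^2m^2\}$ in part 2. In both cases $m\le D^b$, so $D$ is large when $m_b$ is. Let $K$ be the largest power of two not exceeding $cD$. For large enough $m_b$, we have

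$$m\ge2\kappa,\qquad K^{b+1}\ge D^b\ge m,\qquad (2b+3)K\le d.$$

*Part 1.* Take $G=1$ and $M=\lfloor m/\kappa\rfloor$. Form a sample of size $n$ in which each of the $K$ points occurs at least $\lfloor n/K\rfloor$ times. Given the $\varepsilon_i$, let $y_x$ be the sign of their sum over the occurrences of $x$, with ties broken arbitrarily. A sum of $t$ random signs has expected modulus at least $\sqrt{t/3}$. Rescaling $f_y$ therefore gives

$$\mathfrak R_{n,1}(\mathcal N_m(A))\ge\sqrt{\frac{AM}{\kappa\sqrt K}}\cdot\frac Kn\sqrt{\frac{\lfloor n/K\rfloor}3}\ge c_b\sqrt{\frac{Am\sqrt D}n}.$$

*Part 2.* The upper bound follows from (4) and (5), applied to an approximate empirical risk minimizer.

For the lower bound, take $M=\lceil\kappa\sqrt K/A\rceil$. Then $\kappa M\le\kappa^2\sqrt c\,m+\kappa\le m$. Let $G$ be the largest power of two not exceeding $m/(\kappa M)$. All the networks $f_y$ belong to $\mathcal N_m(A)$. Since $A\le\sqrt D$, we have $M\le(\kappa+1)\sqrt D/A$, and so

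$$|X|=KG\ge\frac{c}{4\kappa(\kappa+1)}\,Am\sqrt D .$$

Draw $y$ uniformly, and let the examples be $(x,y_x)$ with $x$ uniform on $X$. If $n\le|X|/2$, at least half of the labels are unseen. Any prediction of an unseen label has expected loss at least one. Averaged over $y$, every learning rule thus has risk at least $1/2$, whereas $f_y$ has risk at most $1/4$. For some $y$, the expected excess risk is at least $1/4$. Hence $n^*(\mathcal F)>|X|/2$. ∎

## 6 Discussion and Conclusions

The weighted $L_2$ and Sobolev norms have very different worst-case guarantees. The first allows a shallow ReLU network to memorize about as many labels as it has parameters. The second, with a standard Gaussian weight and data in a fixed ball, reduces the capacity of one hidden layer to $O(m\sqrt d)$ for every Lipschitz activation. For ReLU networks of bounded norm and large polynomial width $m\ge\sqrt d$, this order is exact. A second hidden layer removes the gain.

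Our results concern the exact norm. They do not analyze its estimation from a finite set of regularization samples, or the optimization of the penalized objective. We have also not determined the sharp Rademacher complexity at superpolynomial widths. Finally, it would be useful to know how the capacity changes for isotropic data as $Q$ is narrowed towards the data distribution.

---

# Supplementary Material

*Section A completes the proof of Proposition 1. Section B constructs the bounded features of Lemma 3, and Section C uses them to prove Proposition 2. Section D constructs the ReLU networks of Lemma 4.*

## A The Sobolev constant in every dimension

Let $u$ be uniform on the unit sphere. For every unit vector $w$, we have $\mathbb E(u\cdot w)^{2j}=1/N_j$.

**Upper bound.** We use the averaging argument associated with Sidelnikov [1974]. Let $k=2j$ and

$$T=\sum_ic_{ik}w_i^{\otimes k},\qquad V=\mathbb E\,u^{\otimes k}.$$

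Then $\|T\|=\|f_k\|_{2,Q}$, $\|V\|^2=1/N_j$, and $\langle T,V\rangle=N_j^{-1}\sum_ic_{ik}$. It follows that $|\sum_ic_{ik}|\le\sqrt{N_j}\,\|f_k\|_{2,Q}$. Together with Lemma 2, this gives

$$|f_k(0)|\le|h_k(0)|\sqrt{\min\{m,N_j\}}\;\|f_k\|_{2,Q}.$$

Summing and applying the Cauchy–Schwarz inequality with (3) yields $\Gamma(m,d)\le S$.

**Lower bound.** Choose $w_1,\dots,w_m$ independently and uniformly on the sphere, and set

$$g=\sum_{j\ge0}\frac{\min\{m,N_j\}\,h_{2j}(0)}{2j+1}\,h_{2j},\qquad f(x)=\frac1m\sum_ig(w_i\cdot x).$$

The profile $g$ has finite norm, and $f(0)=S$. By (3),

$$\mathbb E\|f\|_H^2\le\sum_{j\ge0}\frac{\min\{m,N_j\}^2h_{2j}(0)^2}{2j+1}\Big(\frac1m+\frac1{N_j}\Big)\le2S.$$

Some choice of directions therefore has $f(0)^2/\|f\|_H^2\ge S/2$.

**Asymptotics.** For fixed $d\ge2$ and $j\ge1$, Stirling's formula shows that the $j$th term of $S$ has order $j^{-3/2}\min\{m,j^{(d-1)/2}\}$. Splitting the sum at $j=m^{2/(d-1)}$ gives the stated orders. ∎

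## B Proof of Lemma 3

Write $x=au$ with $0\le a\le r$ and $|u|=1$, and let $s=w\cdot u$.

### B.1 Plane waves

For $\eta,\zeta\in\mathbb C$, put

$$E_\eta(\zeta)=\exp(\eta\bar\zeta-\bar\eta\zeta).$$

As a function of $\zeta\in\mathbb R^2$, this is a plane wave whose frequency has length $2|\eta|$.

For $v,v'\in\mathbb C^d$, we have $\int\exp(v\cdot\bar z+v'\cdot z)\,d\nu=\exp(v\cdot v')$. Hence, for $\alpha,\alpha'\in\mathbb C$,

$$e^{|\eta|^2}\int E_\eta(u\cdot z)\,e^{\alpha\,w\cdot\bar z+\alpha'w\cdot z}\,d\nu=\exp\big(\alpha\alpha'-\alpha\bar\eta s+\alpha'\eta s\big).$$

Comparing the coefficients of $\alpha^j(\alpha')^{j+p}$ gives

$$e^{|\eta|^2}\int E_\eta(u\cdot z)\,\overline{e_{j,w}}\,e_{j+p,w}\,d\nu=\sqrt{j!\,(j+p)!}\,\sum_{l=0}^j\frac{s^{2l+p}}{(j-l)!}\cdot\frac{(-\bar\eta)^l\eta^{l+p}}{l!\,(l+p)!}.\tag{6}$$

The last fraction is the Taylor coefficient of $\zeta^l\bar\zeta^{\,l+p}$ in $E_\eta(\zeta)$.

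### B.2 Construction of the features

Define

$$\Psi_0(\zeta)=\cos(\sqrt2\,a|\zeta|),\qquad \Psi_1(\zeta)=\frac{\bar\zeta}{|\zeta|}\sin(\sqrt2\,a|\zeta|),$$

with $\Psi_1(0)=0$. Both functions are bounded by one, and

$$\Psi_p(\zeta)=\sum_{l\ge0}\frac{(-1)^l(\sqrt2\,a)^{2l+p}}{(2l+p)!}\,\zeta^l\bar\zeta^{\,l+p}.\tag{7}$$

They extend to entire functions of $\xi=(\operatorname{Re}\zeta,\operatorname{Im}\zeta)\in\mathbb C^2$. Since $|\operatorname{Im}\sqrt{\xi_1^2+\xi_2^2}|\le|\operatorname{Im}\xi|$, the extensions are bounded by a constant times $(1+|\xi|)\exp(\sqrt2\,a|\operatorname{Im}\xi|)$.

The Paley–Wiener–Schwartz theorem states that an entire function bounded by $C(1+|\xi|)^Ne^{R|\operatorname{Im}\xi|}$ is the Fourier transform of a distribution supported in the closed ball of radius $R$ [Hörmander, 1983, Theorem 7.3.1]. Thus there is a distribution $U_p$ in the variable $\eta$, supported in $\{|\eta|\le a/\sqrt2\}$, with

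$$\Psi_p(\zeta)=\langle U_p,E_\eta(\zeta)\rangle.$$

Fix a Schwartz function $\omega$ on $\mathbb C$ such that $\omega*E_\eta=e^{|\eta|^2}E_\eta$ for $|\eta|\le r+1$. It is obtained by cutting off this Fourier multiplier smoothly, and it depends only on $r$. Set

$$\varphi_{x,p}(z)=(\omega*\Psi_p)(u\cdot z)=\big\langle U_p,\,e^{|\eta|^2}E_\eta(u\cdot z)\big\rangle .$$

Then $|\varphi_{x,p}|\le L_r:=\|\omega\|_{L_1}$.

### B.3 Identification of the Hermite polynomials

Apply $U_p$ to both sides of (6). It commutes with the integral, because it has compact support and every $\eta$-derivative of the integrand grows at most polynomially in $z$, locally uniformly in $\eta$. On the right, it replaces the Taylor coefficients of $E_\eta$ by those of $\Psi_p$. By (7),

$$\int\varphi_{x,p}\,\overline{e_{j,w}}\,e_{j+p,w}\,d\nu=\sqrt{j!\,(j+p)!}\,\sum_{l=0}^j\frac{(-1)^l(\sqrt2\,as)^{2l+p}}{(j-l)!\,(2l+p)!}.$$

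For $k=2j+p$, the explicit formula for the Hermite polynomial is

$$h_k(t)=(-1)^j2^{-k/2}\sqrt{k!}\,\sum_{l=0}^j\frac{(-1)^l(\sqrt2\,t)^{2l+p}}{(j-l)!\,(2l+p)!}.$$

At $t=as=w\cdot x$, the second expression is $\beta_k$ times the first. ∎

## C Proof of Proposition 2

By homogeneity, assume $A=1$. In this section, $\lesssim$ hides absolute constants. Fix $x_1,\dots,x_n\in B_r$, and define

$$Z_p(z)=\sum_{i=1}^n\varepsilon_i\,\varphi_{x_i,p}(z),\qquad p\in\{0,1\}.$$

### C.1 Removing the dependence on the network

For a real symmetric tensor $T$ of order $j$, let $P_T(z)=\langle T,z^{\otimes j}\rangle/\sqrt{j!}$, with the bilinear pairing. Orthogonality of the monomials under $\nu$ gives $\|P_T\|_{L_2(\nu)}=\|T\|$. Also $P_{w^{\otimes j}}=e_{j,w}$. Let $\mathcal P_j=\{P_T:\|T\|=1\}$. For $k=2j+p$, set

$$Y_k=\sup_{P\in\mathcal P_j\cup\mathcal P_{j+p}}\int|Z_p|\,|P|^2\,d\nu .$$

This random variable depends on the signs and the sample, but not on a network.

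Now take $f\in\mathcal S_m(1)$. The column and row spaces of $M_k$ consist of symmetric tensors. Its singular value decomposition therefore gives

$$\sum_{i=1}^mc_{ik}\,\overline{e_{j,w_i}}\,e_{j+p,w_i}=\sum_l\lambda_l\,\overline{P_l}\,P_l',$$

where $P_l\in\mathcal P_j$, $P'_l\in\mathcal P_{j+p}$ and $\lambda_l\ge0$. By Lemma 2, $\sum_l\lambda_l\le\sqrt m\,\|f_k\|_{2,Q}$. Lemma 3 and the inequality $2|P_l||P_l'|\le|P_l|^2+|P'_l|^2$ now imply

$$\Big|\sum_{i=1}^n\varepsilon_if_k(x_i)\Big|\le|\beta_k|\,\sqrt m\,\|f_k\|_{2,Q}\,Y_k .$$

The central binomial estimate gives $\beta_k^2\le(k+1)^{-1/2}$. Sum over $k$, and use the Cauchy–Schwarz inequality, (3) and Jensen's inequality. This yields

$$\mathbb E\sup_{f\in\mathcal S_m(1)}\Big|\sum_{i=1}^n\varepsilon_if(x_i)\Big|\le\sqrt m\,\Big(\sum_{k\ge0}\frac{\mathbb E\,Y_k^2}{(k+1)^{3/2}}\Big)^{1/2}.\tag{8}$$

### C.2 Three bounds for each degree

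We claim that

$$\mathbb E\,Y_k^2\lesssim L_r^2\,n\,\min\big\{n,\ k+1,\ d\ln\big(e(1+k/d)\big)\big\}.\tag{9}$$

The first bound follows from $|Z_p|\le nL_r$. For the other two, it suffices to treat the supremum over one set $\mathcal P_j$ with $j\le k$. For any fixed probability measure $\mu$ and any $q\ge2$, Khintchine's inequality, applied to real and imaginary parts, gives

$$\mathbb E\,\|Z_p\|_{L_q(\mu)}^2\le\Big(\int\mathbb E|Z_p|^q\,d\mu\Big)^{2/q}\le q\,nL_r^2.\tag{10}$$

**The bound in terms of the degree.** By Gaussian hypercontractivity, a real polynomial $P$ of degree at most $j$ in independent Gaussian variables satisfies $\|P\|_t\le(t-1)^{j/2}\|P\|_2$ for $t\ge2$ [Janson, 1997, Chapter 5]. The same holds for complex-valued polynomials, since $\|P\|_t^2\le\|\operatorname{Re}P\|_t^2+\|\operatorname{Im}P\|_t^2$.

Take $q=j+2$ and $q'=q/(q-1)$. For $P\in\mathcal P_j$, Hölder's inequality gives

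$$\int|Z_p||P|^2d\nu\le\|Z_p\|_{L_q(\nu)}\|P\|_{L_{2q'}(\nu)}^2\le\Big(1+\frac2{j+1}\Big)^j\|Z_p\|_{L_q(\nu)}\le e^2\|Z_p\|_{L_q(\nu)}.$$

The right side does not depend on $P$, so (10) proves the second bound.

**The bound in terms of the dimension.** Every $P\in\mathcal P_j$ satisfies $|P(z)|^2\le|z|^{2j}/j!$. The integral of the right side under $\nu$ is $D_j=\binom{d+j-1}j$. Thus $|P|^2\nu\le D_j\mu_j$ for a probability measure $\mu_j$ that does not depend on $P$.

Take $q=2+\ln D_j$. Since $|P|^2\nu$ is a probability measure,

$$\int|Z_p||P|^2d\nu\le\Big(\int|Z_p|^q|P|^2d\nu\Big)^{1/q}\le e\,\|Z_p\|_{L_q(\mu_j)}.$$

Finally, $\ln D_j\le\ln\binom{d+k}d\le d\ln(e(1+k/d))$. With (10), this proves the third bound.

### C.3 Summation

We have

$$\sum_{k\ge0}\frac{\min\{n,k+1\}}{(k+1)^{3/2}}\lesssim\sqrt n,\qquad \sum_{k<d}\frac1{\sqrt{k+1}}+\sum_{k\ge d}\frac{d\ln(e(1+k/d))}{(k+1)^{3/2}}\lesssim\sqrt d .$$

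For the last sum, the range $2^td\le k<2^{t+1}d$ contributes $O(\sqrt d\,(t+1)2^{-t/2})$. By (9), the right side of (8) is therefore at most an absolute constant times $L_r\sqrt{mn}\,\min\{n,d\}^{1/4}$. Dividing by $n$ proves (4). ∎

## D Proof of Lemma 4

In this section, implicit constants depend only on $b$.

### D.1 Definitions

**The profile.** For $s\in\{-b,-b+2,\dots,b\}$ and $\theta\in[-1,1]$, set

$$\psi_0(s+\theta)=(-1)^{(b-s)/2}\,\theta.$$

This defines a continuous triangle wave on $[-b-1,b+1]$. Extend it linearly to zero at $\pm(b+2)$, and by zero beyond. Let

$$\psi(t)=\sum_{q=0}^{2b}(-1)^q\binom{2b}q\,\psi_0\big(t-q(2b+4)\big).$$

The function $\psi$ is compactly supported and is a sum of $O(1)$ ReLU units. It is a finite difference of order $2b$, so $\psi$ and $\psi'$ integrate to zero against polynomials of degree less than $2b$. It agrees with $\psi_0$ on $[-b-1,b+1]$, and hence

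$$\psi(\theta+s_1+\dots+s_b)=\theta\,s_1\cdots s_b\qquad\text{for }|\theta|\le1,\ s_1,\dots,s_b\in\{\pm1\}.\tag{11}$$

**The points.** Write $G=K_1\cdots K_b$, where each $K_t\le K$ is a power of two. Let $I=[K_1]\times\dots\times[K_b]$, where $[K]=\{1,\dots,K\}$. Let $\mathsf H$ be the Sylvester–Hadamard matrix of order $K$, with rows $\mathsf H_1,\dots,\mathsf H_K$. Its leading $K_t\times K_t$ blocks are Hadamard matrices. Therefore

$$\chi(g,l)=\prod_{t=1}^b\mathsf H_{g_tl_t},\qquad g,l\in I,$$

is a Hadamard matrix of order $G$.

We use $2b+1$ blocks of $K$ coordinates, and set any remaining coordinates to zero. Let $\mathbf e_1,\dots,\mathbf e_K$ be the standard basis of $\mathbb R^K$. The set $X$ consists of the $KG$ distinct unit vectors

$$x_{i,g}=\frac1{\sqrt{b+1}}\Big(\mathbf e_i,\ \frac{\mathsf H_{g_1}}{\sqrt K},\dots,\frac{\mathsf H_{g_b}}{\sqrt K},\ 0,\dots,0\Big),\qquad i\in[K],\ g\in I.$$

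**The network.** Given labels $y_{i,g}$, define

$$\hat y_{i,l}=G^{-1/2}\sum_{g\in I}y_{i,g}\,\chi(g,l).$$

Let $\theta_{i,l}$ be $\hat y_{i,l}/2$ clipped to $[-1,1]$, and let $\theta_l=(\theta_{i,l})_{i\in[K]}$. Choose a set $\mathcal T\subset[K]^b$ of size $M$. For $l\in I$ and $\tau\in\mathcal T$, put

$$W_{l,\tau}=\sqrt{b+1}\,\big(\theta_l,\ \sqrt K\mathbf e_{l_1},\dots,\sqrt K\mathbf e_{l_b},\ \sqrt K\mathbf e_{\tau_1},\dots,\sqrt K\mathbf e_{\tau_b}\big).$$

The network is

$$f_y(x)=\frac2{M\sqrt G}\sum_{l\in I}\sum_{\tau\in\mathcal T}\psi(W_{l,\tau}\cdot x).$$

It has $O(GM)$ hidden units.

### D.2 Error on the points

We have $W_{l,\tau}\cdot x_{i,g}=\theta_{i,l}+\sum_t\mathsf H_{g_tl_t}$. By (11),

$$f_y(x_{i,g})=G^{-1/2}\sum_{l\in I}2\theta_{i,l}\,\chi(g,l).$$

Since $G^{-1/2}\chi$ is an orthogonal matrix,

$$\sum_{i,g}\big(f_y(x_{i,g})-y_{i,g}\big)^2=\sum_{i,l}\big(|\hat y_{i,l}|-2\big)_+^2 .$$

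Now $(|t|-2)_+\le t^2/8$, and $\mathbb E\,\hat y_{i,l}^4\le3$ for uniform labels. The expected mean squared error is thus at most $3/64<1/16$. If $G=1$, then $|\hat y_{i,l}|=1$ and the error is zero.

### D.3 Sobolev norm

Each weight vector $W$ satisfies

$$2b(b+1)K\le|W|^2\le(2b+1)(b+1)K.$$

Under $Q$, the variable $W\cdot x$ has density at most $1/|W|$. Writing $\psi_W(x)=\psi(W\cdot x)$, we obtain

$$\|\psi_W\|_H^2\le\frac1{|W|}\int_{\mathbb R}\big(\psi^2+|W|^2\psi'^2\big)=O(\sqrt K).\tag{12}$$

Next let $W,W'$ correspond to different pairs $(l,\tau)$, and let $\theta,\theta'$ be their coefficient vectors. They use different basis vectors in at least one of the last $2b$ blocks. Consequently,

$$\frac{|W\cdot W'|}{|W||W'|}\le\frac{|\theta||\theta'|+(2b-1)K}{|\theta||\theta'|+2bK}\le\frac{2b}{2b+1}.$$

The covariance matrix of $K^{-1/2}(W\cdot x,W'\cdot x)$ therefore lies in a compact set of positive definite matrices that depends only on $b$. By scaling, the joint density $\rho(s,t)$ of $(W\cdot x,W'\cdot x)$ satisfies

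$$\sup_{s,t}|\partial_s^{2b}\rho(s,t)|=O(K^{-1-b}).$$

The Sobolev inner product is

$$\langle\psi_W,\psi_{W'}\rangle_H=\iint\big[\psi(s)\psi(t)+(W\cdot W')\,\psi'(s)\psi'(t)\big]\rho(s,t)\,ds\,dt .$$

Subtract from $\rho$ its Taylor polynomial in $s$ of degree $2b-1$ at $s=0$. The vanishing moments of $\psi$ and $\psi'$ leave the integral unchanged. The support of $\psi$ is fixed and $|W\cdot W'|=O(K)$, so

$$|\langle\psi_W,\psi_{W'}\rangle_H|=O(K^{-b}).\tag{13}$$

The network is a sum of $GM\le K^b$ ridge functions. Combining (12) and (13),

$$\|f_y\|_H^2\le\frac4{M^2G}\cdot O\big(GM\sqrt K+(GM)^2K^{-b}\big)=O\Big(\frac{\sqrt K}M\Big).$$

This holds for every $y$, which completes the proof. ∎
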